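\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cQ}{\mathcal Q}\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\F}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xk}{\times_{k\in[3]}}

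\title{\bf A Short Proof of Asymptotic Normality\\ in Online Tensor Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear forms of a low-rank tensor can be estimated from a data stream by running stochastic gradient descent (SGD) on the Tucker factors, debiasing online, and projecting onto estimated singular subspaces. The main theorem of Wen, Sun and Zhang states that this estimator is asymptotically normal. We give a short, self-contained proof, including the convergence of SGD. The projected estimator is written in coordinates in which the linear form is a multi-affine polynomial. One exact identity determines these coordinates to first order, and one second-moment bound for traceless quadratic forms controls the nonlinear terms. No series for spectral projectors is needed. The original statement omits a sample-size condition that its proof uses and that holds automatically at bounded signal-to-noise ratio. We identify the sharp form of this condition and show that the conclusion fails without it.
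\end{abstract}

\section{Introduction}\label{sec:intro}

An online platform that records activity by product, behavior and time of day receives a stream of tensor covariates. To compare two strategies, it needs a confidence interval for a contrast of the coefficient tensor, computed without storing the stream. Wen, Sun and Zhang \cite{WSZ} proposed such a procedure for low Tucker rank. Its validity rests on their main result, Theorem 4.1, a central limit theorem for a general linear form $h^\star=\ip{\cT^\star}{\cH}$.

Two things make that theorem difficult. The SGD recursion is nonconvex, and its iterates enter the noise of the debiased estimator. The projection then uses subspaces estimated from the same noise. The proof in \cite{WSZ} takes more than fifteen lemmas. It tracks optimal rotations of the factors along the SGD path, expands the spectral projectors in the infinite series of Xia \cite{Xia}, and applies concentration inequalities for quadratic and cubic polynomials in sub-exponential variables.

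\textbf{Our contributions:} We prove the theorem for the same estimator with four short lemmas. Sub-Gaussian designs, growing ranks, unequal dimensions and all step-size exponents $\alpha\in(0,1)$ are covered. Apart from elementary facts, the only imported result is the Hanson--Wright inequality.
\begin{enumerate}[(1)]
\item Convergence of SGD (Theorem \ref{thm:sgd}): we use the penalized risk itself as the Lyapunov function. A scalar recursion for its exponential moment gives the rate and keeps the path in the local region.
\item Asymptotic normality (Theorem \ref{thm:main}): we write each estimated subspace as a graph over the true one. The linear form then becomes a polynomial that is affine in each of four blocks of coordinates. To first order, the blocks are functions of mutually orthogonal components of the noise. Their pairwise products are therefore traceless quadratic forms, and a second-moment bound shows that they are negligible.
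\item Range of validity (Proposition \ref{prop:sharp}): we use the condition $\mathsf{df}/n^\alpha\to0$, where $\mathsf{df}$ is the number of parameters. The printed hypotheses of \cite{WSZ} imply it when the signal-to-noise ratio is $o(\sqrt{\mathsf{df}})$, and the proof there uses the stronger $\mathsf{df}^2/n^\alpha\to0$. Whenever our condition fails, the printed conclusion is false for a Gaussian design and an admissible initial value.
\end{enumerate}
We do not revisit the results of \cite{WSZ} on variance estimation and on the factor matrices.

\section{Related Literature}

We follow three strands of earlier work and indicate what we take from each.

\textbf{Online Inference Based on SGD.}
Asymptotic normality of averaged SGD in fixed dimension is classical \cite{PJ}. Online debiasing of low-rank SGD was developed for matrices by Han, Sun and Zhang \cite{HSZ} and for tensors in \cite{WSZ}. The estimator, the step sizes and the martingale representation of the debiased estimator used below are those of \cite{WSZ}. Guo et al.\ \cite{Guo} study a different streaming tensor estimator, with inference in fixed dimension.

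\textbf{Estimation of Low-Rank Models.}
Han, Willett and Zhang \cite{HWZ} analyze offline gradient descent on penalized Tucker factors, and Li et al.\ \cite{Li} analyze online Riemannian descent. The comparison of factor error with tensor error inside our Lemma \ref{lem:PL} is a local version of Lemma E.2 of \cite{HWZ}, which we prove directly. Using the objective as a Lyapunov function under a Polyak--\L ojasiewicz inequality is standard \cite{KNS}. Our exponential-moment recursion is a localized form of those of Harvey et al.\ \cite{Harvey} and Madden et al.\ \cite{Madden}. Lemma \ref{lem:size} combines the usual net for Tucker tensors \cite{RSS} with self-normalization \cite{PLS}.

\textbf{Statistical Inference for Low-Rank Models.}
Offline distributional results for Tucker tensors include \cite{XZZ,AZ,MX,XCH}. The closest in outlook is Ma and Xia \cite{MX}, on tensor completion. They express the variance through the tangent space of Koch and Lubich \cite{KL} and motivate their theorem by the delta method, but prove it by a fine analysis of singular subspaces. Our argument carries out the delta method directly. Writing a perturbed subspace as a graph is a classical device \cite{Stewart}. The vanishing trace that we exploit reflects the theorem of Heaton, Kozhasov and Venturello \cite{HKV} that tensors of fixed Tucker rank form a submanifold of zero mean curvature. In our coordinates it takes one line to check.

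\section{Online Low-Rank Tensor SGD}

We recall the model and algorithm of \cite{WSZ} and state the convergence result. Further notation is in Section \ref{sec:notation}.

\subsection{Low-rank Tensor Models}
At time $t$ we observe $\cX_t\in\R^{p_1\times p_2\times p_3}$ and
\[
y_t=\ip{\cX_t}{\cT^\star}+\xi_t,\qquad \cT^\star=\cG^\star\xk U_k^\star .
\]
Here $\cT^\star$ has Tucker rank $(r_1,r_2,r_3)$ and $U_k^\star\in\R^{p_k\times r_k}$ has orthonormal columns. Let $T_k^\star=\cM_k(\cT^\star)$ be the mode-$k$ unfolding. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme nonzero singular values among the three unfoldings. Put
\[
p=\max_kp_k,\qquad d=\mathsf{df}=r_1r_2r_3+\sum_kp_kr_k\ \ge p .
\]

\subsection{Online Low-Rank Tensor Estimation}
For $\theta=(\cG,U_1,U_2,U_3)\in\R^d$, define
\[
\Phi(\theta)=\cG\xk U_k,\qquad \operatorname{pen}(\theta)=\tfrac18\sum_k\F{U_k^\top U_k-I}^2 .
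\]
Algorithm 1 of \cite{WSZ} is the recursion
\begin{equation}\label{eq:sgd}
\theta_t=\theta_{t-1}-\eta_tg_t,\qquad
g_t=\nabla_\theta\Big[\tfrac12\big(y_t-\ip{\cX_t}{\Phi(\theta)}\big)^2+\operatorname{pen}(\theta)\Big]_{\theta=\theta_{t-1}},
\end{equation}
with $\eta_t=\eta_0\max\{t,t^\star\}^{-\alpha}$ for $t\ge1$ and $t^\star=(C_{\max}d)^{1/\alpha}$. The numbers $\alpha\in(0,1)$, $\eta_0$ and $C_{\max}$ are fixed. We write $\cT^{(t)}=\Phi(\theta_t)$, and $U_k^{(t)}$ for the factors of $\theta_t$.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:model}
\begin{enumerate}[(1)]
\item The pairs $(\cX_t,\xi_t)$ are i.i.d., with $\xi_t$ independent of $\cX_t$. The noise has mean zero, variance $\sigma^2$ and sub-Gaussian parameter $\sigma$.
\item The entries of $\cX_t$ are i.i.d.\ with mean zero, variance one and sub-Gaussian parameter one.
\item For a constant $\kappa\ge1$, we have $\kappa^{-1}\le\lambda_{\min}\le\lambda_{\max}\le\kappa$.
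\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:init}
The initial value is independent of the stream, its factors $U_k^{(0)}$ have orthonormal columns, and $\F{\cT^{(0)}-\cT^\star}\le C_{\rm init}\sigma$ for a constant $C_{\rm init}$.
\end{assumption}

These are the assumptions of \cite{WSZ} with their conventions written out. That paper bounds the condition number, fixes the scale by $\lambda_{\max}=1$ throughout its proofs, and initializes with an orthonormal Tucker decomposition. We do not need its restriction $r_k\le\sqrt{p_k}$.

\begin{theorem}\label{thm:sgd}
Let Assumptions \ref{as:model} and \ref{as:init} hold, and put $v^2=(1+C_{\rm init}^2)\sigma^2$. There is $c_0>0$, depending only on $\kappa$, such that if
\begin{equation}\label{eq:tuning}
v\le c_0,\qquad \eta_0/C_{\max}\le c_0,\qquad (t^\star)^{\alpha-1}\le c_0\eta_0,
\end{equation}
then, with probability at least $1-3ne^{-d}$,
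\[
\F{\cT^{(t)}-\cT^\star}^2\le 2v^2\min\{1,\,C_{\max}d/t^\alpha\}\qquad\text{for all }1\le t\le n .
\]
\end{theorem}

The first condition in \eqref{eq:tuning} is the constant lower bound on $\lambda_{\min}/\sigma$ in \cite{WSZ}. The second fixes the step-size constants, which are left unspecified there. The third holds for all large $p$. Since $e^{-d}\le p^{-\gamma}$ for fixed $\gamma$ and large $p$, we recover the rate in Theorem 3.1 of \cite{WSZ}, without its logarithmic term.

\section{Online Statistical Inference for Low-Rank Tensors}

\subsection{Constructing De-biased Estimators}
The debiased average and the subspace update in Algorithm 2 of \cite{WSZ} are
\begin{align}
\widehat\cT^{(t)}&=\frac1t\sum_{\tau=1}^t\Big[\cT^{(\tau-1)}+\big(y_\tau-\ip{\cX_\tau}{\cT^{(\tau-1)}}\big)\cX_\tau\Big],\label{eq:debias}\\
\widehat U_k^{(t)}&=\operatorname{SVD}_{r_k}\Big(\cM_k\big(\widehat\cT^{(t)}\times_{j\ne k}\widehat U_j^{(t-1)\top}\big)\Big),\qquad k\in[3],\label{eq:update}
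\end{align}
where $\operatorname{SVD}_r$ returns the top $r$ left singular vectors. For a deterministic $\cH\ne0$, the estimator of $h^\star=\ip{\cT^\star}{\cH}$ is
\[
\hat h^{(n)}=\ip{\widehat\cT^{(n)}\xk\widehat U_k^{(n)}\widehat U_k^{(n)\top}}{\cH}.
\]
As in the proof in \cite{WSZ}, the update \eqref{eq:update} runs after a burn-in time $t_0$. It may start from $\widehat U_k^{(t_0)}=U_k^{(t_0)}$, as in that proof, or from $\widehat U_k^{(t_0)}=U_k^{(0)}$, as in their Algorithm 3. We allow any deterministic $t_0$ with
\begin{equation}\label{eq:burn}
0\le t_0\le n-2,\qquad \sigma^2d/(t_0+1)\to0 .
\end{equation}

\subsection{Asymptotic Normality of $\hat h^{(n)}$}
Let $P_k$ and $\Pi_k$ be the orthogonal projectors onto the column and row spaces of $T_k^\star$, and let $P_k^\perp=I-P_k$. Define four orthogonal projections on tensors by
\[
\cQ_0\cZ=\cZ\xk P_k,\qquad \cM_k(\cQ_k\cZ)=P_k^\perp\cM_k(\cZ)\Pi_k,\quad k\in[3].
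\]
For $k\in[3]$, the fibers of $\cQ_k\cZ$ are orthogonal to $U_k^\star$ in mode $k$ and lie in the span of $U_j^\star$ in each other mode $j$. Hence $\cQ_i\cQ_j=0$ for $i\ne j$. The sum $\cQ=\sum_{i=0}^3\cQ_i$ projects onto the tangent space at $\cT^\star$. The variance factor of \cite{WSZ} is $S_\cH^2=\sum_i\F{\cQ_i\cH}^2=\F{\cQ\cH}^2$. The next assumption is their Assumption 4.1.

\begin{assumption}\label{as:inf}
For some positive constants $C$ and $\gamma$, we have $n=o(p^\gamma)$,
\[
n^\alpha(\lambda_{\min}/\sigma)^2\ge Cd^2,\qquad
S_\cH\ge C\max_k\big\{p^{-1}\F{\cH},\ p^{-1/2}\F{\cH\times_kU_k^{\star\top}}\big\}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let the hypotheses of Theorem \ref{thm:sgd} and Assumption \ref{as:inf} hold, with $t_0$ as in \eqref{eq:burn}. Then, as $n,p\to\infty$,
\begin{equation}\label{eq:expansion}
\frac{\sqrt n\,(\hat h^{(n)}-h^\star)}{\sigma S_\cH}
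=\frac{\sqrt n\,\ip{\widehat\cT^{(n)}-\cT^\star}{\cQ\cH}}{\sigma S_\cH}+\Op\big(n^{-(1-\alpha)/2}\big).
\end{equation}
If $d/n^\alpha\to0$, which is automatic when $\lambda_{\min}/\sigma=o(\sqrt d)$, then
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat h^{(n)}-h^\star)/(\sigma S_\cH)\ \xrightarrow{\ \mathrm d\ }\ N(0,1).
\end{equation}
\end{theorem}

The condition $d/n^\alpha\to0$ says that $n$ is far beyond the phase of constant step size. During that phase the SGD error is comparable to $\sigma$ and inflates the variance. The following converse makes this precise. It is not used in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Under the hypotheses for \eqref{eq:expansion}, suppose that the design is Gaussian and that $\F{\cT^{(0)}-\cT^\star}\ge c\sigma$ for a constant $c>0$. Then \eqref{eq:clt} holds if and only if $d/n^\alpha\to0$.
\end{proposition}

For example, take $p_1=p_2=p_3=n$, $\sigma=1/n$, and $\cH=\cT^\star$ of rank one and unit norm. All printed hypotheses of \cite{WSZ} hold and every $t_0\le n-2$ is allowed, but $d/n^\alpha\to\infty$.

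\begin{remark}[Burn-in Time]
The theorem in \cite{WSZ} does not specify $t_0$. Its proof takes $t_0\asymp(d\sigma^2/\lambda_{\min}^2)^{1/\alpha}$, which is $o(n)$. This choice satisfies \eqref{eq:burn} when $d\sigma^2\to\infty$, in particular at bounded signal-to-noise ratio, and also when $d\sigma^2\to0$. In the borderline case $d\sigma^2\asymp1$, the noise in a bounded number of observations is comparable to the signal, and \eqref{eq:burn} asks that $t_0\to\infty$, however slowly.
\end{remark}

\newpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\appendix

Section \ref{sec:notation} lists the standard facts that we use. Sections \ref{sec:pf-sgd}, \ref{sec:pf-main} and \ref{sec:pf-sharp} prove Theorem \ref{thm:sgd}, Theorem \ref{thm:main} and Proposition \ref{prop:sharp}. The four lemmas are proved in Section \ref{sec:lemmas}.

\section{Notations and Standard Facts}\label{sec:notation}

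The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, including a parameter $\theta\in\R^d$, and the spectral norm of a matrix or linear map. The spectral norm of a core tensor means $\max_k\|\cM_k(\cG)\|$. We write $\sigma_r(\cdot)$ for the $r$th largest singular value, and $\E_t$ for expectation given $\theta_0$ and the first $t$ observations. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ in Section \ref{sec:pf-sgd} and in Lemmas \ref{lem:PL} and \ref{lem:update}. Elsewhere they may depend on all the fixed constants in the hypotheses.

A random vector $Y$ has sub-Gaussian parameter $\tau$ if $\E e^{\ip uY}\le e^{\tau^2\|u\|^2/2}$ for all $u$.

\begin{enumerate}[(F1)]
\item We have $\cM_1(\Phi(\theta))=U_1\cM_1(\cG)(U_2\otimes U_3)^\top$, and similarly in the other modes. Hence $\F{\Phi(\theta)}$ is at most the Frobenius norm of any one block times the spectral norms of the other three. We use $\Phi$ for blocks of any compatible sizes.
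\item Let $Y=Y_0+E$ with $\operatorname{rank}Y_0=r$. Let $\widehat P$ and $P$ project onto the top $r$ left singular vectors of $Y$ and $Y_0$. Then $\|Y-\widehat PY\|\le\|E\|$ by Eckart--Young, so $\|(I-\widehat P)Y_0\|\le2\|E\|$ and
$\|\widehat P-P\|=\|(I-\widehat P)P\|\le2\|E\|/\sigma_r(Y_0)$. The same holds for right singular vectors.
\item If $Y\in\R^m$ has sub-Gaussian parameter $\tau$, then $\E e^{\|Y\|^2/(4\tau^2)}\le2^{m/2}$. This follows by averaging the definition over $u\sim N(0,I/(2\tau^2))$.
\item If the scalars $Y,Y'$ have sub-Gaussian parameter one, with any dependence, then $\operatorname{Var}(YY')\le C$ and $\E e^{u(YY'-\E YY')}\le e^{Cu^2}$ for $|u|\le c$ \cite[Section 2.7]{V}.
\item If $X$ has independent, unit-variance coordinates with sub-Gaussian parameter one, then
\[
\Pp(|X^\top MX-\operatorname{tr}M|>u)\le2\exp\big(-c\min\{u^2/\F M^2,\ u/\|M\|\}\big)
\]
for every matrix $M$ and $u>0$ \cite[Theorem 1.1]{RV}. In particular, $\|X^\top MX\|_{L^4}\le C\F M$ if $\operatorname{tr}M=0$.
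\end{enumerate}

Define the SGD error, the residual and the centered noise by
\[
\Delta_t=\cT^\star-\cT^{(t)},\qquad \varepsilon_t=\xi_t+\ip{\cX_t}{\Delta_{t-1}},\qquad \cN_t=\varepsilon_t\cX_t-\Delta_{t-1}.
\]
Then $\E_{t-1}\cN_t=0$. Whenever $\F{\Delta_{t-1}}^2\le2v^2$, the residual $\varepsilon_t$ has conditional sub-Gaussian parameter $\sqrt3\,v$. In that case (F4), (F3) and Jensen's inequality give, for any tensor $\cW$ determined by the past,
\begin{align}
\E_{t-1}\ip{\cN_t}{\cW}^2&\le Cv^2\F\cW^2,\label{eq:var}\\
\E_{t-1}\exp\ip{\cN_t}{\cW}&\le\exp(Cv^2\F\cW^2)&&\text{if }v\F\cW\le c,\label{eq:mgf}\\
\E_{t-1}\exp(u\varepsilon_t^2/v^2)&\le e^{5u}&&\text{if }0\le u\le1/12.\label{eq:res}
\end{align}

\section{Proof of Theorem \ref{thm:sgd}}\label{sec:pf-sgd}

Let $L(\theta)=\frac12\F{\Phi(\theta)-\cT^\star}^2+\operatorname{pen}(\theta)$. Call $V_k\in\R^{p_k\times r_k}$ \emph{aligned} if $\|V_k\|\le2$ and $\sigma_{r_k}(U_k^{\star\top}V_k)\ge1/2$.

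\begin{lemma}\label{lem:PL}
There are $c_1,\mu>0$, depending only on $\kappa$, such that $L(\theta)\le c_1$ implies the following.
\begin{enumerate}[(a)]
\item The derivatives $D\Phi$, $D^2\Phi$ and $\nabla^2L$ have norm at most $C$ on the unit ball around $\theta$, and $\|\nabla L(\theta)\|^2+\|\nabla\operatorname{pen}(\theta)\|^2\le CL(\theta)$.
\item $\|\nabla L(\theta)\|^2\ge4\mu L(\theta)$, and the factors of $\theta$ are aligned.
\end{enumerate}
\end{lemma}
The proof is in Section \ref{sec:pf-PL}.

\subsection{Step 1: one-step descent}
Put $L_t=L(\theta_t)$ and $J_t=D\Phi(\theta_t)$. For $t\ge0$, let
\[
w_t=\max\{t,t^\star\}^\alpha/\eta_0,\qquad \ell_t=w_tL_t/v^2 .
\]
Thus $w_t=1/\eta_t$ for $t\ge1$. By \eqref{eq:tuning} and Assumption \ref{as:init},
\[
w_0\ge d/c_0,\qquad 0\le w_t-w_{t-1}\le c_0,\qquad \ell_0\le w_0/2 .
\]
Let $\cE_0$ be the sure event, and define
\[
\cA_t=\{\|J_{t-1}^\top\cX_t\|^2\le Kd,\ \varepsilon_t^2\le Kv^2d\},\qquad
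\cE_t=\cE_{t-1}\cap\cA_t\cap\{\ell_t\le w_0\}.
\]
On $\cE_{t-1}$ we have $L_{t-1}\le v^2$, so Lemma \ref{lem:PL} and \eqref{eq:var}--\eqref{eq:res} apply. By (F3), we can fix $K=K(\kappa)$ so that $\Pp(\cE_{t-1}\setminus\cA_t)\le2e^{-d}$.

With $\bar g_t=\nabla L(\theta_{t-1})$, the stochastic gradient is
\[
g_t=\nabla\operatorname{pen}(\theta_{t-1})-\varepsilon_tJ_{t-1}^\top\cX_t=\bar g_t-J_{t-1}^\top\cN_t .
\]
On $\cE_{t-1}\cap\cA_t$, the first expression gives
\begin{equation}\label{eq:gsize}
\|g_t\|^2\le Cd(\varepsilon_t^2+v^2),\qquad \eta_t\|g_t\|\le Cc_0v\le1 .
\end{equation}
On the same event, Taylor's formula and the second expression give
\begin{equation}\label{eq:descent}
L_t\le L_{t-1}-\eta_t\|\bar g_t\|^2+\eta_t\ip{\cN_t}{J_{t-1}\bar g_t}+C\eta_t^2d(\varepsilon_t^2+v^2).
\end{equation}

\subsection{Step 2: an exponential-moment recursion}
We choose a small $a=a(\kappa)\in(0,1)$, and then $c_0$ small in terms of $a$ and $\kappa$. Multiply \eqref{eq:descent} by $aw_t/v^2$ and exponentiate. Separate the last two terms by Cauchy--Schwarz. To the first apply \eqref{eq:mgf} with $\cW=2aJ_{t-1}\bar g_t/v^2$, which is allowed since $v\F\cW\le Ca$. To the second apply \eqref{eq:res}, which is allowed since $\eta_td\le c_0$. On $\cE_{t-1}$ we obtain
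\begin{align*}
\log\E_{t-1}[e^{a\ell_t};\cA_t]
&\le\frac a{v^2}\Big(w_tL_{t-1}-(1-Ca)\|\bar g_t\|^2\Big)+Ca\eta_td\\
&\le\frac a{v^2}(w_{t-1}-\mu)L_{t-1}+Ca\eta_td
\ \le\ (1-\mu\eta_t)\,a\ell_{t-1}+Ca\eta_td .
\end{align*}
The second inequality uses $Ca\le1/2$, Lemma \ref{lem:PL}(b) and $w_t-w_{t-1}\le\mu$.

Let $m_0=\E e^{a\ell_0}$ and $m_t=\E[e^{a\ell_t};\cE_{t-1}\cap\cA_t]$. Jensen's inequality yields
\[
m_t\le e^{Ca\eta_td}\,m_{t-1}^{1-\mu\eta_t}.
\]
Since $m_0\le e^{aw_0/2}$ and $Cd\le\mu w_0/2$, induction gives $m_t\le e^{aw_0/2}$ for all $t$. By Markov's inequality,
\begin{equation}\label{eq:exit}
\Pp(\cE_{t-1}\setminus\cE_t)\le2e^{-d}+e^{-aw_0/2}\le3e^{-d}.
\end{equation}
Hence $\Pp(\cE_n)\ge1-3ne^{-d}$. On $\cE_t$ we have $\F{\Delta_t}^2\le2L_t\le2v^2w_0/w_t$, which is the asserted bound. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

Rescale $\cH$ so that $S_\cH=1$, and put $s=\sigma/\sqrt n$ and $\rho=sd$. Since $p\le d$, Assumption \ref{as:inf} implies
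\begin{equation}\label{eq:used}
\rho\le Cn^{-(1-\alpha)/2},\qquad ne^{-d}\to0,\qquad \F\cH\le Cd,\qquad \F{\cH\times_kU_k^{\star\top}}\le C\sqrt d .
\end{equation}

From now on, replace $\Delta_{t-1}$ by $\Delta_{t-1}\mathbf 1_{\cE_{t-1}}$ in the definitions of $\varepsilon_t$ and $\cN_t$. The $\cN_t$ remain martingale differences, and \eqref{eq:var}--\eqref{eq:res} now hold almost surely. Let
\[
\cZ^{(t)}=\frac1t\sum_{\tau\le t}\cN_\tau .
\]
On $\cE_n$, whose probability tends to one, \eqref{eq:debias} reads $\widehat\cT^{(t)}=\cT^\star+\cZ^{(t)}$ for all $t\le n$.

\subsection{Step 1: coordinates of the projected estimator}
We measure the noise in the norm
\[
\|\cZ\|_\circ=\sup\big\{\F{\cZ\xk V_k^\top}:\ V_k\in\R^{p_k\times2r_k},\ \|V_k\|\le1\big\}.
\]

\begin{lemma}\label{lem:size}
$\max_{t\le n}\sqrt t\,\|\cZ^{(t)}\|_\circ=\Op(\sigma\sqrt d)$.
\end{lemma}
The proof is in Section \ref{sec:pf-size}.

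Let $\theta^\star=(\cG^\star,U_1^\star,U_2^\star,U_3^\star)$, and let $\mathbb X$ be the space of increments $x=(x_0,x_1,x_2,x_3)\in\R^d$ with $U_k^{\star\top}x_k=0$ for $k\in[3]$. The restriction of $D\Phi(\theta^\star)$ to $\mathbb X$ is
\[
Jx=x_0\xk U_k^\star+\sum_{k=1}^3\cG^\star\times_kx_k\times_{j\ne k}U_j^\star .
\]
The mode-$k$ unfolding of the $k$th summand is $x_kU_k^{\star\top}T_k^\star$. Therefore $J$ maps block $i$ of $\mathbb X$ bijectively onto the range of $\cQ_i$, and its inverse on the range of $\cQ$ has norm at most $\kappa$.

\begin{lemma}\label{lem:update}
Let $\widehat\cT=\cT^\star+\cZ$, and let $V_1,V_2,V_3$ be aligned. Let $\widehat P_k$ project onto the top $r_k$ left singular vectors of $\cM_k(\widehat\cT\times_{j\ne k}V_j^\top)$.
\begin{enumerate}[(a)]
\item $\|\widehat P_k-P_k\|\le32\kappa\|\cZ\|_\circ$.
\item Suppose that the $V_k$ have orthonormal columns, $\max_k\|V_kV_k^\top-P_k\|\le\delta$ and $\|\cZ\|_\circ\le\delta$, where $\delta\le c$. Then there is $\hat x\in\mathbb X$ with
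\[
\widehat\cT\xk\widehat P_k=\Phi(\theta^\star+\hat x),\qquad\|\hat x\|\le C\delta,\qquad\F{J\hat x-\cQ\cZ}\le C\delta^2 .
\]
\end{enumerate}
\end{lemma}
The proof is in Section \ref{sec:pf-update}. The lemma is deterministic, so the $V_k$ may depend on $\cZ$ in any way.

On $\cE_n$, the starting matrices $\widehat U_k^{(t_0)}$ are aligned by Lemma \ref{lem:PL}(b). By Lemma \ref{lem:size} and \eqref{eq:burn}, with probability tending to one we have $32\kappa\|\cZ^{(t)}\|_\circ\le1/2$ for all $t_0<t\le n$. Part (a) then shows by induction that every $\widehat U_k^{(t)}$ is aligned. Apply part (a) at time $n-1$ and part (b) at time $n$, with
\[
\delta=32\kappa\max\{\|\cZ^{(n-1)}\|_\circ,\|\cZ^{(n)}\|_\circ\}=\Op(s\sqrt d).
\]
Note that $\sqrt d\,\delta=\Op(\rho)$ tends to zero in probability. Write $\cZ=\cZ^{(n)}$ and $z=J^{-1}\cQ\cZ$. With probability tending to one,
\begin{equation}\label{eq:xz}
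\hat h^{(n)}=\ip{\Phi(\theta^\star+\hat x)}{\cH},\qquad \|\hat x\|+\|z\|\le C\delta,\qquad\|\hat x-z\|\le C\delta^2 .
\end{equation}
Define $f(x)=\ip{\Phi(\theta^\star+x)-\cT^\star-Jx}{\cH}$. Since $\ip{J\hat x}\cH=\ip{J\hat x}{\cQ\cH}$, $\F{\cQ\cH}=1$ and $\delta^2=\Op(s\rho)$, we get
\begin{equation}\label{eq:split}
\hat h^{(n)}-h^\star=\ip{J\hat x}{\cH}+f(\hat x)=\ip\cZ{\cQ\cH}+f(\hat x)+\Op(s\rho).
\end{equation}

\subsection{Step 2: bounding the nonlinear terms}
By multilinearity, $f=\sum_If_I$, summed over $I\subseteq\{0,1,2,3\}$ with $|I|\ge2$. Here $f_I(x)$ is the inner product of $\cH$ with $\Phi$ evaluated at the blocks of $x$ in $I$ and the blocks of $\theta^\star$ outside $I$. If some $k\in[3]$ is missing from $I$, we can move $U_k^\star$ onto $\cH$. Thus (F1) and \eqref{eq:used} give
\begin{equation}\label{eq:fI}
|f_I(x)|\le C\prod_{i\in I}\F{x_i}\cdot
\begin{cases}\sqrt d,&I\not\supseteq\{1,2,3\},\\ d,&I\supseteq\{1,2,3\}.\end{cases}
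\end{equation}
In particular, $\|\nabla f(x)\|\le C\sqrt d\,\|x\|$ for $\|x\|\le d^{-1/2}$. By \eqref{eq:xz}, with probability tending to one,
\[
|f(\hat x)-f(z)|\le C\sqrt d\,\delta^3=\Op(s\rho^2).
\]
By \eqref{eq:fI}, the same bound holds for the four terms $f_I(z)$ with $0\in I$ and $|I|\ge3$. There remain the six bilinear terms and $I=\{1,2,3\}$. For these the deterministic bound is too large by a factor $\sqrt d$, which the next lemma recovers.

\begin{lemma}\label{lem:trace}
If $M$ is a deterministic linear operator on tensors with $\operatorname{tr}M=0$, then $\E\ip{\cZ^{(n)}}{M\cZ^{(n)}}^2\le Cs^4\F M^2$.
\end{lemma}
The proof is in Section \ref{sec:pf-trace}.

Let $b$ be a deterministic bilinear form on two blocks $i\ne j$, and let $\F b$ be the Frobenius norm of its coefficient matrix. Since $z_i$ is a linear function of $\cQ_i\cZ$, we have $b(z_i,z_j)=\ip\cZ{M\cZ}$ with $M=\cQ_iM\cQ_j$ and $\F M\le\kappa^2\F b$. Moreover, $\operatorname{tr}M=\operatorname{tr}(M\cQ_j\cQ_i)=0$. Hence
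\begin{equation}\label{eq:bilinear}
\E\,b(z_i,z_j)^2\le Cs^4\F b^2 .
\end{equation}

Each bilinear $f_I$ has spectral norm at most $C\sqrt d$ and rank at most $d$. So $\F{f_I}\le Cd$, and $f_I(z)=\Op(s^2d)=\Op(s\rho)$. For the last term,
\[
|f_{\{1,2,3\}}(z)|\le\kappa\F{z_3}\,\F{\cH\times_1z_1^\top\times_2z_2^\top}.
\]
The $(i,j,l)$ entry of $\cH\times_1z_1^\top\times_2z_2^\top$ is a bilinear form in $(z_1,z_2)$ whose coefficients are the slice $\cH(\cdot,\cdot,l)$. Summing \eqref{eq:bilinear} over the entries gives
\[
\E\F{\cH\times_1z_1^\top\times_2z_2^\top}^2\le Cs^4r_1r_2\F\cH^2\le Cs^4d^3 .
\]
Thus $f_{\{1,2,3\}}(z)=\Op(s\sqrt d\cdot s^2d^{3/2})=\Op(s\rho^2)$. Altogether $f(\hat x)=\Op(s\rho)$, and dividing \eqref{eq:split} by $s$ proves \eqref{eq:expansion}.

\subsection{Step 3: the distribution of the leading term}
With the unit tensor $\cW=\cQ\cH$, write
\[
\frac{\ip\cZ\cW}{s}=\frac1{\sigma\sqrt n}\sum_{t\le n}\xi_t\ip{\cX_t}\cW+\frac1{\sigma\sqrt n}\sum_{t\le n}\ip{\cN_t-\xi_t\cX_t}\cW .
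\]
For each $n$, the variables $\xi_t\ip{\cX_t}\cW/\sigma$ are i.i.d.\ with mean zero, variance one and fourth moment at most $C$. The first term therefore tends to $N(0,1)$ by Lyapunov's theorem. The summands in the second term are the conditionally centered products $\ip{\cX_t}{\Delta_{t-1}}\ip{\cX_t}\cW\mathbf 1_{\cE_{t-1}}$. By (F4) and the bound on $\Delta_t$ on $\cE_t$, that term has second moment at most
\[
\frac C{n\sigma^2}\sum_{t=0}^{n-1}\E[\F{\Delta_t}^2;\cE_t]\le\frac Cn\Big(1+\sum_{t=1}^{n-1}\frac d{t^\alpha}\Big)\le\frac{Cd}{n^\alpha}\to0 .
\]
This proves \eqref{eq:clt}. Finally, Assumption \ref{as:inf} gives $d/n^\alpha\le C(\lambda_{\min}/\sigma)^2/d$, which tends to zero if $\lambda_{\min}/\sigma=o(\sqrt d)$. \qed

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:pf-sharp}

Sufficiency is part of Theorem \ref{thm:main}. For necessity, pass to a subsequence on which $n^\alpha=O(d)$. Then $\eta_t\asymp1/d$ for $t\le n$, and $\sigma\to0$ by Assumption \ref{as:inf}. We first show that the bounded numbers $u_t=\sigma^{-2}\E[\F{\Delta_t}^2;\cE_t]$ stay away from zero.

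Let $\cD_t=\Delta_{t-1}+\eta_tJ_{t-1}g_t$. On $\cE_t$, Taylor's formula and \eqref{eq:gsize} give $\F{\cD_t}\le C\sigma$ and $\F{\Delta_t-\cD_t}\le C(\varepsilon_t^2+v^2)/d$. Also $\E[\F{\cD_t}^4;\cE_{t-1}]\le C\sigma^4$ by (F3). With \eqref{eq:exit} and Cauchy--Schwarz, these bounds give
\[
\sigma^2u_t\ge\E[\F{\cD_t}^2;\cE_{t-1}]-C\sigma^3/d-C\sigma^2e^{-d/2}.
\]
The noise $\xi_t$ enters $\cD_t$ only through $-\eta_t\xi_tJ_{t-1}J_{t-1}^\top\cX_t$. On $\cE_{t-1}$, every column of $J_{t-1}$ has norm at least $c$, by the singular value bounds on $U_k$ and $W_k$ in Section \ref{sec:pf-PL}. Hence $\F{J_{t-1}J_{t-1}^\top}^2=\F{J_{t-1}^\top J_{t-1}}^2\ge cd$, and
\[
\E_{t-1}\F{\cD_t}^2\ge\F{\Delta_{t-1}+\eta_tJ_{t-1}\bar g_t}^2+\frac{c\sigma^2}d
\ge\F{\Delta_{t-1}}^2+\frac{c\sigma^2-C\sigma\F{\Delta_{t-1}}}d .
\]
For large $d$ it follows that $u_t\ge u_{t-1}+(c-C\sqrt{u_{t-1}})/d$. So the sequence increases whenever it is below $(c/C)^2$, and it falls by at most $O(1/d)$ in one step. Since $u_0$ is bounded away from zero, $u_t\ge c'>0$ for all $t\le n$.

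For a Gaussian design and a unit tensor $\cW$, the product $\ip{\cX_t}\Delta\ip{\cX_t}\cW$ has variance $\F\Delta^2+\ip\Delta\cW^2$. Therefore $Y_n=\ip\cZ{\cQ\cH}/s$ satisfies $\E Y_n^2\ge1+c'$. By \eqref{eq:mgf}, $\E e^{\pm Y_n}\le C$ for large $n$, so $Y_n^2$ is uniformly integrable. Thus $Y_n$ cannot converge to $N(0,1)$. By \eqref{eq:expansion}, neither can the statistic in \eqref{eq:clt}. \qed

\section{Proof of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:PL}}\label{sec:pf-PL}
Write $L=\frac12\|R\|^2$, where $R(\theta)=\big(\Phi(\theta)-\cT^\star,\ \frac12(U_k^\top U_k-I)_{k\in[3]}\big)$. Let $\beta=\|R(\theta)\|$, which is small when $c_1$ is.

(a) The singular values of each $U_k$ lie in $[1/2,2]$. Hence $\cG=\Phi(\theta)\xk U_k^\dagger$ has spectral norm at most $8(\kappa+1)$. All blocks therefore have bounded spectral norm on the unit ball around $\theta$. By (F1), $DR$ and $D^2R$ are bounded on that ball, and then so is $R$. Part (a) follows from the chain rule.

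(b) We construct a zero of $R$ within $C\beta$ of $\theta$. Write $\cM_k(\Phi(\theta))=U_kW_k$, so that $\sigma_{r_k}(W_k)\ge(\kappa^{-1}-\beta)/2\ge c$. Since $P_k^\perp T_k^\star=0$, we have $\F{P_k^\perp U_kW_k}\le\beta$. Thus
\[
\F{P_k^\perp U_k}\le C\beta,\qquad\F{(P_kU_k)^\top P_kU_k-I}\le C\beta .
\]
The polar factor $\bar U_k$ of $P_kU_k$ is then an orthonormal basis of the range of $P_k$. The inequality $|u-1|\le|u^2-1|$, applied to the singular values of $P_kU_k$, gives $\F{U_k-\bar U_k}\le C\beta$. In particular, $U_k$ is aligned.

Put $\bar\cG=\cT^\star\xk\bar U_k^\top$ and $\bar\theta=(\bar\cG,\bar U_1,\bar U_2,\bar U_3)$. Then $R(\bar\theta)=0$, and $\F{\cG-\bar\cG}=\F{\cG\xk\bar U_k-\cT^\star}\le C\beta$ by (F1). So $\|\theta-\bar\theta\|\le C\beta$, and Taylor's formula gives $DR(\theta)(\theta-\bar\theta)=R(\theta)+O(\beta^2)$. Taking the inner product with $R(\theta)$,
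\[
C\beta\,\|\nabla L(\theta)\|\ge\ip{\nabla L(\theta)}{\theta-\bar\theta}\ge\beta^2-C\beta^3\ge\beta^2/2 .
\]
Since $L(\theta)=\beta^2/2$, this proves (b). \qed

\subsection{Proof of Lemma \ref{lem:size}}\label{sec:pf-size}
For every deterministic $\cW$,
\begin{equation}\label{eq:self}
\E_{t-1}\exp\big(\ip{\cN_t}\cW-\varepsilon_t^2\F\cW^2\big)\le\exp(Cv^2\F\cW^2).
\end{equation}
If $v\F\cW\le c$, this follows from \eqref{eq:mgf}. Otherwise, the exponent is at most $\ip{\cX_t}\cW^2/(4\F\cW^2)+\sqrt2\,v\F\cW$. By (F3), the left side is then at most $\sqrt2\exp(\sqrt2\,v\F\cW)$, which suffices because $v\F\cW>c$.

The norm $\|\cZ\|_\circ$ is the supremum of the four-linear form $\ip\cZ{\Phi(\cG,V_1,V_2,V_3)}$ over $\F\cG\le1$ and $\|V_k\|\le1$. These four unit balls have total dimension at most $8d$. Take a $1/8$-net of each and replace one argument at a time. This gives a fixed set of at most $17^{8d}$ tensors $\cW$, each with $\F\cW\le1$, such that $\|\cZ\|_\circ\le2\max_\cW\ip\cZ\cW$ for all $\cZ$.

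Fix $t$ and put $u=v^{-1}\sqrt{d/t}$. Iterating \eqref{eq:self} for $u\cW$ yields
\[
\E\exp\Big(ut\ip{\cZ^{(t)}}\cW-u^2\sum_{\tau\le t}\varepsilon_\tau^2\Big)\le e^{Cd}.
\]
Apply Markov's inequality and a union bound over $\cW$ and $t$. With probability at least $1-ne^{-d}$,
\[
\sqrt t\,\|\cZ^{(t)}\|_\circ\le2v\sqrt d\,\Big(C+\frac1{tv^2}\sum_{\tau\le t}\varepsilon_\tau^2\Big)\qquad\text{for all }t\le n .
\]
By \eqref{eq:res}, $\Pp(\sum_{\tau\le t}\varepsilon_\tau^2>Bv^2t)\le e^{-(B-5)t/12}$. The sum of these bounds over $t\ge1$ tends to zero as $B\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:update}}\label{sec:pf-update}
By the definition of $\|\cdot\|_\circ$,
\begin{equation}\label{eq:restr1}
\F{\cZ\xk B_k}\le\|\cZ\|_\circ\prod_k\|B_k\|\qquad\text{if }\operatorname{rank}B_k\le2r_k\text{ for all }k .
\end{equation}
We treat mode $1$; the other modes are symmetric. Write $Z=\cM_1(\cZ)$, $T=T_1^\star$ and $U=U_1^\star$. Suppose that a matrix $W$ has rank at most $2r_1$ and columns in $E_2\otimes E_3$, for subspaces $E_j\subseteq\R^{p_j}$ of dimension at most $2r_j$. Applying \eqref{eq:restr1} to the projectors onto the range of $ZW$, onto $E_2$ and onto $E_3$ gives
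\begin{equation}\label{eq:restr2}
\F{ZW}\le\|\cZ\|_\circ\|W\| .
\end{equation}
Taking $W=(V_2\otimes V_3)w$ for unit vectors $w$ shows that $\|Z(V_2\otimes V_3)\|\le4\|\cZ\|_\circ$.

(a) By alignment, $T(V_2\otimes V_3)$ has rank $r_1$ and its $r_1$th singular value is at least $1/(4\kappa)$. Now apply (F2).

(b) \emph{The factors.} Let $Y=(T+Z)(V_2V_2^\top\otimes V_3V_3^\top)$, so that $\|Y-T\|\le C\delta$. Its top left singular projector is $\widehat P_1$. Let $\widehat\Pi$ be the corresponding right projector. Its range lies in that of $V_2\otimes V_3$, so $\widehat P_1Y=Y\widehat\Pi=(T+Z)\widehat\Pi$. By (F2),
\[
\|\widehat P_1-P_1\|+\|\widehat\Pi-\Pi_1\|+\|\widehat P_1Y-T\|\le C\delta<1 .
\]
The range of $\widehat P_1$ is therefore the column space of $U+\hat x_1$ for a unique $\hat x_1$ with $U^\top\hat x_1=0$. Every vector $w$ in this range satisfies $\hat x_1U^\top w=P_1^\perp w$. Applying this to the columns of $\widehat P_1Y$, and using $P_1^\perp T=0$, we obtain the exact identity
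\begin{equation}\label{eq:identity}
\hat x_1U^\top\widehat P_1Y=P_1^\perp Z\widehat\Pi .
\end{equation}
Replace $\widehat P_1Y$ by $T$ and $\widehat\Pi$ by $\Pi_1$ in \eqref{eq:identity}. The bound \eqref{eq:restr2} applies to $W=\widehat\Pi-\Pi_1$, with $E_j$ spanned by $V_j$ and $U_j^\star$. Hence
\begin{equation}\label{eq:factor}
\F{\hat x_1U^\top T-P_1^\perp Z\Pi_1}\le C\delta\F{\hat x_1}+C\delta^2 .
\end{equation}
Since $\F{\hat x_1U^\top T}\ge\F{\hat x_1}/\kappa$ and $\F{Z\Pi_1}\le\delta$, this gives $\F{\hat x_1}\le C\delta$ for small $\delta$. The left side of \eqref{eq:factor} is thus at most $C\delta^2$. It is the norm of the $\cQ_1$ component of $J\hat x-\cQ\cZ$.

\emph{The core.} Define $\hat x_0$ by $\cG^\star+\hat x_0=\widehat\cT\xk U_k^{\star\top}\widehat P_k$. Since $(U_k^\star+\hat x_k)U_k^{\star\top}\widehat P_k=\widehat P_k$, we have $\Phi(\theta^\star+\hat x)=\widehat\cT\xk\widehat P_k$. Also $U_k^{\star\top}\widehat P_kU_k^\star=(I+\hat x_k^\top\hat x_k)^{-1}$, so
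\[
\cG^\star+\hat x_0=\cG^\star\xk(I+\hat x_k^\top\hat x_k)^{-1}+\cZ\xk U_k^{\star\top}\widehat P_k .
\]
Each inverse is within $C\delta^2$ of $I$ in Frobenius norm. Each $U_k^{\star\top}\widehat P_k-U_k^{\star\top}$ has rank at most $r_k$ and spectral norm at most $C\delta$. Replace one factor at a time, using (F1) in the first term and \eqref{eq:restr1} in the second. This yields
\[
\F{\hat x_0-\cZ\xk U_k^{\star\top}}\le C\delta^2,
\]
which is the required bound on the $\cQ_0$ component. It also gives $\F{\hat x_0}\le C\delta$. \qed

\subsection{Proof of Lemma \ref{lem:trace}}\label{sec:pf-trace}
We may assume that $M$ is symmetric. Then
\[
n^2\ip{\cZ^{(n)}}{M\cZ^{(n)}}=\sum_{t\le n}\ip{\cN_t}{M\cN_t}+2\sum_{t\le n}\Big\langle\cN_t,\sum_{\tau<t}M\cN_\tau\Big\rangle .
\]
Applying \eqref{eq:var} to the rows of $M$ gives $\E\F{M\cN_\tau}^2\le Cv^2\F M^2$. In the second term, both the outer and the inner sum consist of martingale differences. By orthogonality and \eqref{eq:var}, its second moment is at most $Cn^2v^4\F M^2$.

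For the first term, write $\Delta=\Delta_{t-1}\mathbf 1_{\cE_{t-1}}$. Then
\[
\ip{\cN_t}{M\cN_t}=\varepsilon_t^2\ip{\cX_t}{M\cX_t}-2\varepsilon_t\ip{\cX_t}{M\Delta}+\ip\Delta{M\Delta}.
\]
We have $\|\varepsilon_t\|_{L^8}\le Cv$, $\|\ip{\cX_t}{M\Delta}\|_{L^4}\le Cv\|M\|$ and $\F\Delta^2\le2v^2$. Because $\operatorname{tr}M=0$, (F5) gives $\|\ip{\cX_t}{M\cX_t}\|_{L^4}\le C\F M$. By H\"older's inequality, each $\ip{\cN_t}{M\cN_t}$ has $L^2$ norm at most $Cv^2\F M$.

Both terms therefore have $L^2$ norm at most $Cnv^2\F M$. Divide by $n^2$ and use $v^2/n\le Cs^2$. \qed

\end{document}
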